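# A double-logarithmic capacity law for stochastic binary synapses

Claude

*Autonomous unpublished manuscript*

A network with $N$ independent stochastic binary weights can classify an input by a vote among its own outputs over repeated presentations. We ask how many inputs such a vote can label arbitrarily, when the correct output must lead by a bias $\gamma$ and the mean synaptic variance is at most $\nu$. Let $\lambda=\log(1/\gamma)/\log(2/\nu)\ge4$. We prove that no architecture whose trainable parameters are the $N$ synaptic means stores more than $\log_2\lambda+O(\log\log\lambda)$ patterns per synapse. For $\lambda\le\nu N$, a single perceptron with inputs in $\{0,\pm1\}$ attains this value, up to the error term. The perceptron with $\pm1$ inputs and unconstrained variance obeys the same law with $\lambda=\log(1/\gamma)/\log N$, for $4\le\lambda\le N$. The lower bounds use designed inputs. The upper bound holds for all inputs and yields a generalization bound.

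---

A stochastic binary synapse shows one bit at each presentation of an input, but its state is a real number, its mean. Repeated presentations depend on this number with ever greater precision. It is natural to ask how much of that precision a network can use as memory.

Baldassi *et al.* [1] train binary networks by drawing the weights afresh at each presentation from

$$Q_m(W)=\prod_{i=1}^N\frac{1+m_iW_i}{2},\qquad W\in\{\pm1\}^N,\quad m\in[-1,1]^N. \tag{1}$$

They define two predictors. The first uses the binarized configuration $\mathrm{sign}(m_i)$ and is the subject of their analysis. The second returns the most probable output, and we call it the *vote*. In the central limit approximation of Ref. [1], the vote of a perceptron is $\mathrm{sign}(m\cdot x)$. This suggests that it is just a perceptron with real weights, which can realize all labelings of at most $N$ inputs [2] (see [3] for binary weights).

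The relevant quantity is a fat-shattering dimension [4], and the available bounds on it are far apart. The margin theory of voting classifiers [5] gives order $N/\gamma^2$. For fixed $\gamma$ and large $N$, random access codes attain this order if the bits may be correlated and the readout is arbitrary [6]. For independent weights, counting the empirical averages of about $\gamma^{-2}$ draws gives order $N\log(1/\gamma)$, and counting sign patterns of polynomials gives order $N\log N$ [7, 8]. Superlinear capacity of a single unit is known for spiking neurons with programmable delays [9], and stochastic bit-stream neurons [10] are a closely related model. We know of no earlier determination of the dependence on the bias for the family (1).

Here we determine it, including the leading constant, together with its dependence on the squared norm $q_\star=\frac1N\sum_i m_i^2$ that tracks learning in Ref. [1]. Full proofs are in the Supplementary Material (SM). The letter $C$ denotes absolute constants.

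*Capacity of the vote.* By a network we mean any function $\psi(x,W)\in[-1,1]$, interpreted as $P(+1\,|\,x,W)-P(-1\,|\,x,W)$. Its depth, activations and input space are arbitrary, and only $m$ is trained. The perceptron is $\psi=\mathrm{sign}(W\cdot x)$, with $\mathrm{sign}(0)=0$. The vote is the sign of

$$V(x,m)=\mathbb E_{W\sim Q_m}\,\psi(x,W). \tag{2}$$

We say that $m$ *stores* the examples $(x^\mu,y^\mu)_{\mu\le M}$ *with bias* $\gamma$ if $y^\mu V(x^\mu,m)>\gamma$ for all $\mu$. A label can then be read reliably from order $\gamma^{-2}$ presentations.

The capacity $\alpha(\gamma,\nu)$ is the largest load $M/N$ for which some $M$ inputs have all their $2^M$ labelings stored with bias $\gamma$, by magnetizations with $1-q_\star\le\nu$. Here $0<\nu\le1$, and $\nu=1$ imposes no constraint.

**Theorem 1.** *Let $\lambda=\log(1/\gamma)/\log(2/\nu)\ge4$.*

*(i) For every network and any $M=\alpha N\ge N$ inputs, at most $(C\lambda\alpha^3)^N$ labelings can be stored with bias $\gamma$ and $1-q_\star\le\nu$. In particular,*
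$$\alpha(\gamma,\nu)\le\log_2\lambda+C\log\log\lambda .$$

*(ii) If $\lambda\le\nu N$, the perceptron with inputs in $\{0,\pm1\}^N$ has*
$$\alpha(\gamma,\nu)\ge\log_2\lambda-C\log\log\lambda .$$

In this range, therefore, no deep network with $N$ such synapses improves on one neuron at leading order in $\lambda$. For $\nu=1$ the law reads $\alpha\sim\log_2\log(1/\gamma)$, so each additional pattern per synapse requires roughly squaring the number of presentations. Comparison with Ref. [6] gives the price of the factorized form (1): independence reduces $\gamma^{-2}$ to $\log\log(1/\gamma)$. The count in part (i) also shows that random labels are stored with probability at most $2^{-N}$ above the stated load, whatever the inputs.

*The perceptron with binary inputs.* In the model of Ref. [1] no input is silent, so every synapse adds noise at every presentation. This changes the law.

**Theorem 2.** *Let $\gamma=N^{-\lambda}$ with $4\le\lambda\le N$. The perceptron with inputs in $\{\pm1\}^N$ satisfies*
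$$\big|\alpha(\gamma,1)-\log_2\lambda\big|\le C\log\log\lambda .$$

The capacity per synapse thus stays bounded as $N\to\infty$ exactly when the bias is at least an inverse power of $N$. Within that regime it can still be made as large as we like. For every load $\alpha$ and all large $N$, there are $\alpha N$ binary inputs on which any labeling can be stored and then read with polynomially many presentations. The central limit approximation misses this entirely.

*Generalization.* The proof of the upper bound also controls the test error of the vote.

**Corollary 3.** *Take any network, $\lambda$ as in Theorem 1, and $M\ge N$ i.i.d. examples from any distribution. With probability at least $1-\delta$, every $m$ with $1-q_\star\le\nu$ that stores the examples with bias $\gamma$ satisfies*
$$\Pr\big[yV(x,m)\le0\big]\le C\,\frac{N\log(\lambda M/N)+\log(1/\delta)}{M}. \tag{3}$$

The bias enters only through $\log\lambda$, where margin bounds for general votes have $\gamma^{-2}$. The bound also improves as $q_\star$ approaches one at fixed bias.

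*Origin of the double logarithm.* The function $V(x,\cdot)$ is a polynomial of degree up to $N$. We expand it around the average of about $9/\nu$ draws of the weights. This random center can be described with $O(N)$ bits, and the Taylor series converges geometrically in mean square at the point $m$. Degree of order $\lambda$ therefore suffices for most inputs, and polynomials of degree $\lambda$ store about $\log_2\lambda$ bits per variable. Sampling the voters is the device of Ref. [5], and unbiased random descriptions were combined with Taylor expansions in Ref. [11]. The step we add is to extrapolate from the sample back to $m$.

For the lower bound we write $b$ labels in the variance of each data synapse. A few other synapses are tuned so that the vote is exactly tied on every input. The ties are then broken by small *probes*, whose effect is a prescribed polynomial, of degree about $2^b$, in the variance of a data synapse. Storing several bits in one parameter and extracting them with shared auxiliary ones is a familiar strategy [9]. The difficulty here is that the only available nonlinearity is the noise of a single threshold unit.

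*Conclusions.* Unreliable binary synapses can hold more than one bit each, but the return on repeated readout is only doubly logarithmic, in any architecture. Our lower bounds are existence results for designed inputs, with large constants. They provide no learning rule and make no claim about uniformly random inputs. The upper bound concerns the exact average (2) and does not cover additional trainable real parameters, such as neuronal thresholds.

---

# Supplementary Material

We write $v_i=1-m_i^2$. We use Warren's bound in the following form [7, 8]: $M\ge N$ real polynomials of degree at most $d\ge1$ in $N$ variables take at most $(8edM/N)^N$ sign patterns in $\{-1,0,1\}^M$.

## I. EXPANSION AROUND AN EMPIRICAL AVERAGE

Call $f$ *admissible* if $f(m)=\mathbb E_{Q_m}\psi(W)$ for some $|\psi|\le1$. Such an $f$ is a multilinear polynomial that agrees with $\psi$ at the vertices of the cube. Let $T_Yf$ be its Taylor polynomial of degree $d$ at the point $Y$.

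**Lemma 4.** *If $f$ is admissible and $Y$ is the average of $R\ge2$ independent draws from $Q_m$, then*
$$\mathbb E\,\big[T_Yf(m)-f(m)\big]^2\le(\sqrt R-1)^{-2(d+1)} .$$

*Proof.* By multilinearity,
$$f\big(m+t(Y-m)\big)=\sum_{j\ge0}t^jX_j,\qquad X_j=\sum_{|I|=j}\partial_If(m)\prod_{i\in I}(Y_i-m_i).$$
The variables $Y_i-m_i$ are independent and centered, with variances $v_i/R$, so distinct products are orthogonal. For a single draw this gives Parseval's identity [12],
$$\sum_I\big(\partial_If(m)\big)^2\prod_{i\in I}v_i=\mathbb E\,\psi^2\le1 .$$
For $R$ draws it therefore gives $\|X_j\|_{L^2}\le R^{-j/2}$.

The number $T_Yf(m)$ is obtained by expanding $\sum_jt^jX_j$ to order $d$ around $t=1$ and setting $t=0$. For $j\ge1$ this operation sends $t^j$ to $\sum_{l\le d}(-1)^l\binom jl=(-1)^d\binom{j-1}{d}$, which vanishes if $j\le d$. Since $X_0=f(m)$,
$$\|T_Yf(m)-f(m)\|_{L^2}\le\sum_{j>d}\binom{j-1}{d}R^{-j/2}=(\sqrt R-1)^{-(d+1)}.\qquad\square$$

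## II. COUNTING LABELINGS, AND GENERALIZATION

**Lemma 5.** *Let $f_1,\dots,f_M$ be admissible, with $\alpha=M/N\ge1$, and let $\lambda=\log(1/\gamma)/\log(2/\nu)\ge1$. There is a family $\mathcal F$ of at most $(C\lambda\alpha^3)^N$ subsets of $\{1,\dots,M\}$ with the following property. For each $m$ with $1-q_\star\le\nu$, some $S\in\mathcal F$ satisfies*
$$\{\mu:f_\mu(m)>\gamma\}\subseteq S\subseteq\{\mu:f_\mu(m)>0\}. \tag{S1}$$

*Proof.* Take $R=\lceil9/\nu\rceil$ and $d=\lceil2\lambda+\alpha\rceil\le4\lambda\alpha$. Fix $m$ and draw $Y$ as in Lemma 4. Since $\sqrt R-1\ge2/\sqrt\nu$, the mean square error for each $f_\mu$ is at most
$$(\nu/4)^{d+1}\le\gamma^2\,4^{-\alpha-1}.$$
Call $\mu$ bad if $|T_Yf_\mu(m)-f_\mu(m)|\ge\gamma/2$. The expected number of bad indices is at most $M4^{-\alpha}\le N/4$.

Let $Z_i$ count the draws in which $W_i$ differs from the sign of $m_i$, choosing either sign if $m_i=0$. Each draw does so with probability $(1-|m_i|)/2\le v_i/2$. Hence $\mathbb E\sum_iZ_i\le R\nu N/2\le5N$.

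By Markov's inequality, some outcome $Y$ has at most $N$ bad indices and $\sum_iZ_i\le15N$. This $Y$ is determined by $N$ signs and by the $Z_i$. It therefore lies in a fixed set of at most $2^N\binom{16N}{N}\le(32e)^N$ centers.

For each center, Warren's bound allows at most $(8ed\alpha)^N$ sets of the form $\{\mu:T_Yf_\mu(m)>\gamma/2\}$. Such a set satisfies (S1) outside the bad indices. Let $\mathcal F$ consist of all these sets, modified in at most $N$ places. There are at most $(e\alpha)^N$ modifications of each, so
$$|\mathcal F|\le(32e\cdot8ed\alpha\cdot e\alpha)^N\le(C\lambda\alpha^3)^N.\qquad\square$$

*Proof of Theorem 1(i).* Take $f_\mu=V(x^\mu,\cdot)$. If $m$ stores a labeling with bias $\gamma$, both outer sets in (S1) equal $\{\mu:y^\mu=1\}$. That set thus belongs to $\mathcal F$, which proves the count. The fraction of storable labelings is at most $(C\lambda\alpha^32^{-\alpha})^N$. This is below $2^{-N}$ once $\alpha\ge\log_2\lambda+3\log_2\log_2\lambda+C'$, for a large enough constant $C'$. $\square$

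*Proof of Corollary 3.* We use the double-sample argument of Ref. [13], with the usual measurability conventions. Let $\epsilon M\ge8$, and consider the event that some allowed $m$ stores the sample with bias $\gamma$ but has test error above $\epsilon$. Its probability is at most twice the probability that some allowed $m$ stores the sample and errs on at least $\epsilon M/2$ points of a second independent sample of size $M$.

Condition on the $M$ unordered pairs formed by the two samples, and apply Lemma 5 to the $2M$ functions $y^\mu V(x^\mu,\cdot)$. On the latter event, some $S\in\mathcal F$ contains the whole first sample and misses at least $\epsilon M/2$ points of the second. For a fixed $S$, this has probability at most $2^{-\epsilon M/2}$ under independent swaps within the pairs. The total probability is at most $2|\mathcal F|\,2^{-\epsilon M/2}$, which gives (3). $\square$

## III. INTEGRAL REPRESENTATION OF THE VOTE

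Consider a perceptron with $n$ synapses and $x\in\{\pm1\}^n$. Put $\kappa(t)=1$ for odd $n$ and $\kappa(t)=\cos t$ for even $n$. For integers $k$ with the parity of $n$,
$$\mathrm{sign}(k)=\frac2\pi\int_0^{\pi/2}\frac{\sin kt}{\sin t}\,\kappa(t)\,dt .$$
The odd case is the integral of the Dirichlet kernel. The even case is the average of the odd cases $k\pm1$.

Since $\mathbb E\,e^{\mathrm itW\cdot x}=\prod_i(\cos t+\mathrm i\,x_im_i\sin t)$, we obtain

$$V(x,m)=\frac2\pi\int_0^{\pi/2}A(t)\,\sin\theta(t)\,\frac{\kappa(t)}{\sin t}\,dt, \tag{S2}$$

where, with $u=\sin^2t$,

$$A(t)=\prod_i(1-v_iu)^{1/2},\qquad\theta(t)=\sum_ix_i\arctan(m_i\tan t).$$

The amplitude $A$ does not depend on $x$.

## IV. STORING MANY LABELS IN ONE SYNAPSE

**Proposition 6.** *There is an absolute constant $b_0$ with the following property. For all integers $b\ge b_0$ and $n\ge2^bb^5$, there are at least $(b-3)n$ inputs in $\{\pm1\}^n$ on which the perceptron stores every labeling with bias $n^{-500b2^b}$, using magnetizations with $\sum_iv_i\le2^bb^4$.*

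Throughout the proof $b_0$ is taken large, and we set
$$r=2b,\quad h=2^br,\quad K=8h+1,\quad L=rb,\quad\Lambda=n^3,\quad\eta=n^{-17}.$$
Then $2rh\le n$ and $2K\le n$. For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients.

*Step 1: the inputs.* Divide the synapses into:

- $L+1$ *probes*, numbered $0,\dots,L$, each made of $K$ pairs of synapses;
- $G$ *groups*, each with $r+2$ members: $r$ *data* synapses, an *anchor* and a *check*;
- $2G$ *mirrors*, one for each anchor and each check;
- the remaining *spare* synapses.

Take $G$ as large as possible while leaving at least $h$ spares. There are then at most $h+r+4$ spares.

For each group $g$ and each $1\le p\le L$, let $x^{g,p}$ equal $-1$ on the members of $g$ and on probe $p$, and $+1$ elsewhere. The probes and spares number $O(2^bb^3)$, so the number of inputs is
$$GL\ge\frac{b^2}{b+2}\big(n-O(2^bb^3)\big)\ge(b-3)n .$$

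*Step 2: writing the labels.* Fix a labeling $y^{g,p}$. Identify $p\in\{1,\dots,L\}$ with a pair $(a,l)$, where $a\le r$ and $l\le b$. Split $\{1,\dots,h\}$ into $r$ consecutive alphabets of size $2^b$, and identify each alphabet with $\{\pm1\}^b$.

Each member $i$ of a group receives a *level* $\xi_i$ and a sign $\epsilon_i$. We set $m_i=\epsilon_i\sqrt{1-\eta\xi_i}$, so that $v_i=\eta\xi_i$.

- The $a$-th data synapse of group $g$ has as its level the element of the $a$-th alphabet with bits $(y^{g,(a,l)})_{l\le b}$.
- The anchor has level $\Lambda$ and sign $+1$.
- The check has sign $-1$ and a level in $[\Lambda-n,\Lambda+n]$, to be chosen in Step 3.

To choose the signs of the data synapses, form the bipartite graph between groups and levels whose edges are these synapses. Every finite graph has an orientation in which in-degree and out-degree differ by at most one at each vertex: join the odd vertices to a new vertex and follow Euler circuits. Give a synapse the sign $+1$ if its edge leaves its group, and $-1$ otherwise.

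As $r$ is even, the signs in each group sum to zero. At each level in $\{1,\dots,h\}$ the signs sum to $0$ or $\pm1$. In the latter case one spare takes the magnetization that cancels the excess. All other spares have magnetization zero.

Each mirror has the magnetization opposite to that of its anchor or check. The $j$-th pair of every probe has magnetizations $(\beta_j,-\beta_j)$, where $1-\beta_j^2=w_j:=j/(2K)$.

The multiset of all magnetizations is now symmetric about zero, as is that of each probe. On the input $x^{g,p}$ the phase in (S2) is therefore

$$\theta_g(t)=-2\sum_{i\in g}\arctan(m_i\tan t), \tag{S3}$$

independently of $p$.

*Step 3: tying all the votes.* We have
$$\partial_v\arctan\big(\sqrt{1-v}\,\tan t\big)=-\frac{\sin t\cos t}{2\sqrt{1-v}\,(1-vu)} .$$
Since the signs in a group sum to zero, it follows that, uniformly in $t$,
$$\theta_g(t)=\eta\sin t\cos t\,\Big[\sum_{i\in g}\epsilon_i\xi_i+O(r\eta\Lambda^2)\Big].$$
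The error term is $O(1/n)$, and the data synapses contribute at most $rh\le n/2$ to the sum in absolute value.

If the check of $g$ has level $\Lambda-n$, then $0<\theta_g<\pi$ on $(0,\pi/2)$. By (S2), $V(x^{g,p},m)$ is then positive, whatever the levels of the other checks. At level $\Lambda+n$ it is likewise negative.

The Poincaré–Miranda theorem [14] states that a continuous map from a box in $\mathbb R^G$ to $\mathbb R^G$ has a zero if each component has opposite signs on the corresponding pair of faces. It provides check levels for which

$$V(x^{g,p},m)=0\qquad\text{for all }g,p. \tag{S4}$$

We fix these levels from now on.

*Step 4: response to the probes.* Add $\varepsilon\Delta_{p,j}$ to both magnetizations of the $j$-th pair of probe $p$. We put $\Delta_{0,j}=-\sum_{p\ge1}\Delta_{p,j}$.

The amplitude $A$ is even in each of these shifts. A shift $\Delta$ of a pair with inputs $+1$ changes $\theta$, to first order, by $2\Delta\sin t\cos t/(1-w_ju)$. With inputs $-1$ the change is the opposite. On the input $x^{g,p}$, the signed shifts of the $j$-th pairs sum to $-2\varepsilon\Delta_{p,j}$. Hence

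$$D_{g,p}:=\frac{d}{d\varepsilon}V(x^{g,p},m)\Big|_{\varepsilon=0}=-\int\cos\theta_g\;B_p(u)\,d\omega, \tag{S5}$$

where the polynomial $B_p$ and the measure $\omega$ on $[0,\pi/2]$ are defined by

$$\sum_{j=1}^K\frac{\Delta_{p,j}}{1-w_ju}=\frac{B_p(u)}{\prod_j(1-w_ju)},\qquad d\omega=\frac8\pi\,\frac{A(t)\,\kappa(t)\cos t}{\prod_j(1-w_ju)}\,dt .$$

By partial fractions, $B_p$ can be any polynomial of degree less than $K$. The corresponding shifts satisfy

$$|\Delta_{p,j}|=\frac{|B_p(1/w_j)|}{\prod_{k\ne j}|1-k/j|}\le n^{16h}\|B_p\|_1 . \tag{S6}$$

The product $A$ contains the factor $\prod_j(1-w_ju)$, so $\omega$ has mass at most $4$. For $u\le1/n$ we have $A\ge1/2$ and $\kappa\cos t\ge1/2$, so the density of $\omega$ is at least $1/2$ there.

The magnetizations in a group are distinct and nonzero. Comparing poles and the value at $z=0$ gives
$$\prod_{i\in g}\frac{1+m_iz}{1-m_iz}=1+\sum_{i\in g}\frac{c_im_iz}{1-m_iz},\qquad c_i=2\prod_{j\in g,\,j\ne i}\frac{m_i+m_j}{m_i-m_j}.$$
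At $z=\mathrm i\tan t$ the left side is $e^{-\mathrm i\theta_g}$. Taking real parts,
$$\cos\theta_g=1-\sum_{i\in g}c_i(1-v_i)\frac{u}{1-v_iu}.$$
Provided that $\int B_p\,d\omega=0$, Eq. (S5) becomes

$$D_{g,p}=\sum_{i\in g}c_i(1-v_i)\,\phi_p(v_i),\qquad\phi_p(v)=\int\frac{u\,B_p(u)}{1-vu}\,d\omega. \tag{S7}$$

The response is thus a sum of contributions from the individual members of the group.

Except for the anchor and the check, any two members satisfy $|m_i^2-m_j^2|\ge\eta$. Their factor in $c_i$ then has modulus in $[\eta/4,4/\eta]$. The factor for the anchor and the check has modulus at most one, since their signs are opposite. Each nonzero factor has the sign of $\xi_j-\xi_i$. Consequently

$$|c_i|\le2n^{18(r+1)}\ \text{ for all members},\qquad(-1)^{a-1}c_i\ge2n^{-18(r+1)}\ \text{ for the $a$-th data synapse}. \tag{S8}$$

*Step 5: designing the probes.* We first show that any $K$ moments can be prescribed.

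Let $B$ have degree less than $K$. Interpolate it at the nodes $u_j=(j+s)/(nK)$, where $0\le j<K$ and $s\in[0,1]$. Each Lagrange basis polynomial has norm at most $(2nK)^{K-1}$. Apply Cauchy–Schwarz, average over $s$, and use $du\le dt$ to get
$$\|B\|_1^2\le nK^2(2nK)^{2K-2}\int_0^{1/n}B^2\,du\le n^{4K}\int B^2\,d\omega .$$
The moment matrix of $\omega$ is therefore invertible. For any $\rho_0,\dots,\rho_{K-1}$ there is a $B$ with $\int u^jB\,d\omega=\rho_j$. Since $\int B^2d\omega\le\|B\|_1\max_j|\rho_j|$, it satisfies

$$\|B\|_1\le n^{4K}\max_j|\rho_j| . \tag{S9}$$

Fix $p=(a,l)$. Let $P(\xi)=P_0(\xi)(1-\xi/\Lambda)^{3h}$, where $P_0$ has degree less than $h$ and is determined by two conditions:

- on the $a$-th alphabet, $P(\xi)$ equals $(-1)^{a-1}$ times the $l$-th bit of $\xi$;
- on the rest of $\{1,\dots,h\}$, $P$ vanishes.

The values of $P_0$ at these nodes have modulus at most $2$. Lagrange's formula gives $\|P_0\|_1\le2h(h+1)^{h-1}\le n^h$, and so $\|P\|_1\le2n^h$. For $|\xi-\Lambda|\le n$ we have

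$$|P(\xi)|\le n^h(2\Lambda)^h\,n^{-6h}\le n^{-h}. \tag{S10}$$

Choose $B_p$ with moments $\rho_0=0$ and $\rho_{j+1}=\eta^{-j}[\xi^j]P$ for $0\le j\le K-2$. Since $\deg P<4h$, Eq. (S9) gives
$$\|B_p\|_1\le n^{34h}\eta^{-4h}=n^{102h}.$$
Now insert into $\phi_p$ the identity
$$\frac{u}{1-vu}=\sum_{j=0}^{K-2}v^ju^{j+1}+\frac{v^{8h}u^K}{1-vu}.$$
For $0\le\xi\le2\Lambda$ we obtain

$$|\phi_p(\eta\xi)-P(\xi)|\le8\,(n^4\eta)^{8h}\,n^{102h}=8n^{-2h}\le n^{-h}. \tag{S11}$$

By (S10) and (S11), $\phi_p(v_i)$ is within $2n^{-h}$ of $(-1)^{a-1}y^{g,p}$ for the $a$-th data synapse of $g$. For every other member it is within $2n^{-h}$ of zero. Equations (S7) and (S8) then give

$$y^{g,p}D_{g,p}\ge n^{-18(r+1)}-4(r+2)\,n^{18(r+1)-h}\ge n^{-h}, \tag{S12}$$

because $h=2^br$ and $b$ is large.

*Step 6: breaking the ties.* By (S6), the direction of the perturbation has $\ell_1$ norm at most $n^{119h}$. All second partial derivatives of an admissible function are bounded by one on the cube.

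Take $\varepsilon=n^{-239h}$. The perturbed point remains in the cube, since $\beta_j\le1-1/(4K)$. By (S4) and (S12), it satisfies
$$y^{g,p}V(x^{g,p},m)\ge\varepsilon n^{-h}-\tfrac12\varepsilon^2n^{238h}=\tfrac12n^{-240h}>n^{-500b2^b}.$$
The groups and mirrors have total variance at most $2n\eta\Lambda\le1$. The other synapses number $O(2^bb^3)$, so $\sum_iv_i\le2^bb^4$. This proves Proposition 6. $\square$

*Proof of the lower bounds in Theorems 1 and 2.* Both are trivial for bounded $\lambda$, after increasing $C$. Otherwise let $b$ be the largest integer with $2^bb^5\le\lambda$, so that $b=\log_2\lambda-O(\log\log\lambda)$.

For Theorem 2, apply Proposition 6 with $n=N$. This is allowed since $2^bb^5\le\lambda\le N$, and the bias suffices since $500b2^b\le\lambda$.

For Theorem 1(ii), put $n_0=\lceil2^bb^5/\nu\rceil\le N$. Divide the synapses into blocks with sizes between $n_0$ and $2n_0$. Apply Proposition 6 in each block, and extend its inputs by zeros outside that block. The mean variance is at most $2^bb^4/n_0\le\nu$. The logarithm of the inverse bias is at most
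$$500b2^b\log(2n_0)\le Cb^22^b\log(2/\nu)\le\lambda\log(2/\nu)=\log(1/\gamma).$$
At least $(b-3)N$ inputs can therefore be labeled arbitrarily. $\square$

## V. UPPER BOUND FOR BINARY INPUTS

It remains to prove the upper bound in Theorem 2, where $\gamma=N^{-\lambda}$.

Theorem 1(i) with $\nu=1$ gives the claimed bound with $\lambda\log_2N$ in place of $\lambda$. This is enough if $N$ is bounded or if $\log(1/\gamma)>N^{1/20}$, because then $\log N=O(\log\lambda)$. We may thus assume that $N$ is large and $\log(1/\gamma)\le N^{1/20}$.

Fix $M=\alpha N\ge N$ inputs. We count the storable labelings according to the total variance $\sigma^2=\sum_iv_i$.

*Small variance.* Suppose that $\sigma^2\le N^{9/10}$. Theorem 1(i) applies with $\nu=N^{-1/10}$, and its parameter lies between $\lambda$ and $10\lambda$. These magnetizations store at most $(C\lambda\alpha^3)^N$ labelings.

*Large variance.* Suppose that $\sigma^2>N^{9/10}$. For a given input $x$, put $s=m\cdot x$. The Berry–Esseen theorem gives
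$$V=2\Phi(s/\sigma)-1+O(1/\sigma),$$
where $\Phi$ is the standard normal distribution function. If $|s|>N^{1/3}$, then $V$ has the sign of $s$.

If $|s|\le N^{1/3}$, regard the phase in (S2) as a function of $\tau=\tan t$. It is analytic on the complex disc $|\tau|\le N^{-1/3}$, where $|\theta|\le|s\tau|+N|\tau|^3\le2$. Hence
$$\sin\theta=\sum_{j\ge1}U_j(x,m)\,\tau^j,\qquad|U_j|\le4N^{j/3},$$
where $U_j$ is a homogeneous polynomial of degree $j$ in $m$.

Split the integral (S2) at $\tau_0=N^{-2/5}$. For $\tau>\tau_0$ we have $A\le e^{-\sigma^2u/2}\le e^{-N^{1/10}/4}$. This range contributes at most $Ne^{-N^{1/10}/4}<\gamma/2$.

For $\tau\le\tau_0$, truncate the series at $d=\lceil15\lambda\rceil$. Since $dt/\sin t\le d\tau/\tau$, the resulting error is at most
$$\int_0^{\tau_0}8\,(N^{1/3}\tau)^{d+1}\,\frac{d\tau}{\tau}=\frac{8N^{-(d+1)/15}}{d+1}<\frac\gamma2 .$$
Altogether,
$$\Big|V(x,m)-\sum_{j=1}^dz_jU_j(x,m)\Big|<\gamma,\qquad z_j=\frac2\pi\int_0^{\arctan\tau_0}A(t)\tan^jt\,\frac{\kappa(t)}{\sin t}\,dt .$$

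The coefficients $z_j$ do not depend on $x$, so we may treat them as $d$ additional free variables. Any labeling stored with bias $\gamma$ is then determined by the signs of the $3M$ polynomials
$$m\cdot x^\mu\pm N^{1/3},\qquad\sum_{j\le d}z_jU_j(x^\mu,m).$$
They have degree at most $d+1$ in $N+d$ variables. As $d=O(N^{1/20})$, Warren's bound limits the number of these labelings to
$$\big(24e(d+1)\alpha\big)^{N+d}\le(C\lambda\alpha^2)^N .$$

Adding the two counts, all $2^M$ labelings can be stored only if $2^\alpha\le C\lambda\alpha^3$. This gives $\alpha\le\log_2\lambda+C\log\log\lambda$ and completes the proof of Theorem 2. $\square$

---

[1] C. Baldassi, F. Gerace, H. J. Kappen, C. Lucibello, L. Saglietti, E. Tartaglione, and R. Zecchina, *On the role of synaptic stochasticity in training low-precision neural networks*, arXiv:1710.09825.

[2] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

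[3] S. Mertens and A. Engel, *On the VC-dimension of neural networks with binary weights*, arXiv:cond-mat/9608156.

[4] M. J. Kearns and R. E. Schapire, J. Comput. Syst. Sci. **48**, 464 (1994).

[5] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, Ann. Statist. **26**, 1651 (1998).

[6] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, J. ACM **49**, 496 (2002).

[7] H. E. Warren, Trans. Amer. Math. Soc. **133**, 167 (1968).

[8] P. W. Goldberg and M. R. Jerrum, Mach. Learn. **18**, 131 (1995).

[9] W. Maass and M. Schmitt, Inf. Comput. **153**, 26 (1999).

[10] P. S. Burge, M. R. van Daalen, B. J. P. Rising, and J. S. Shawe-Taylor, in *Pulsed Neural Networks*, edited by W. Maass and C. M. Bishop (MIT Press, 1999).

[11] A. Daniely and E. Granot, *Generalization bounds for neural networks via approximate description length*, NeurIPS (2019).

[12] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Ch. 8.

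[13] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, J. ACM **36**, 929 (1989).

[14] W. Kulpa, Amer. Math. Monthly **104**, 545 (1997).
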